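# A Short Proof of the Approximation Ratio for Priority Facility Location with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Xu and Wu combined a primal-dual algorithm with greedy augmentation for the metric priority facility location problem with penalties. This paper gives a short, self-contained proof that their algorithm has ratio $\rho=1.852605\ldots$, the constant they round to 1.8526. The greedy stage is analyzed by bounding the slope of one piecewise linear function. The proof covers every scaling parameter $\gamma\in[0.5398,0.7819]$. This includes the stated value $\gamma=0.7192$, at which the original estimate gives only about 1.927. An example shows that $\rho$ is the exact ratio of the algorithm throughout this range.

**Keywords** Approximation algorithm, facility location problem, greedy augmentation, lower envelope, primal-dual.

## 1 Introduction

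In the metric uncapacitated facility location problem (UFLP), one opens facilities in a metric space and pays their opening costs, plus the distance from each client to the nearest open facility. Shmoys, et al. [1] found the first constant approximation ratio, and Li [2] reached 1.488. Hajiaghayi, et al. [3], building on recent work on $k$-median, attained the hardness threshold $1.463\ldots$ of Guha and Khuller [4].

Two variants are relevant here. In the first, a client may be rejected for a penalty. Charikar, et al. [5] obtained ratio 3 for it, and Xu and Xu [6] obtained 1.8526. In the second, due to Ravi and Sinha [7], a client may use only facilities of a sufficiently high level-of-service. Mahdian [8] obtained ratio 3 for it, and Li, et al. [9] obtained 1.8526.

The priority facility location problem with penalties (PFLPWP) has both features. Wang, Xu and Wu [10] multiply the opening costs by a parameter $\gamma$, run a version of the Jain–Vazirani algorithm [11], and finish with greedy augmentation [4, 12]. Their main result [10, Theorem 4.6] gives the ratio 1.8526 for $\gamma=0.7192$.

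Their analysis of the greedy stage follows Charikar and Guha [12]. It splits into cases according to whether the initial service cost exceeds the optimum, and isolates the iteration that crosses this threshold. It then sums a recurrence into a logarithm and maximizes the resulting nonlinear bound. Luo's recent compact treatment [13, Theorem 2.1], which applies to priorities with outliers, has the same steps. Mahdian, et al. [14] instead lower the scaling factor in small steps and use a factor-revealing linear program. The resulting bound is restated in [3, Theorem 2.1], and a related bound for submodular functions appears in [15].

In this paper, we prove the theorem of [10] for the same algorithm, with no threshold, crossing iteration, recurrence, maximization or linear program. Throughout, $s$ and $\rho$ are defined by
$$\ln(1/s)=2s,\qquad s=0.426302\ldots,\qquad \rho=1+2s=1.852605\ldots.$$
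Each solution visited by the greedy stage defines a line, namely its opening cost plus $t$ times its service cost. We bound the slope of the lower envelope of these lines and integrate. A linear inequality for each client then finishes the proof.

The argument also settles two numerical points in [10].

- The bound derived there is $\max\{1+\ln 3\gamma,\ 2-\frac1{3\gamma},\ 1+\frac2{3\gamma}\}$. It equals $\rho$ at $\gamma=1/(3s)\approx0.7819$, but is about 1.927 at the stated value $\gamma=0.7192$. We obtain $\rho$ whenever $1/\rho\le\gamma\le1/(3s)$, which covers both values.
- The figure 1.8526 must be read as $\rho$ rounded to four decimals, because the algorithm has no ratio below $\rho$ for these $\gamma$.

The algorithm is not ours. Lemma 3.1 is the argument of Jain and Vazirani [11], with the penalty rule of [5] and the level ordering of [8]. The idea of viewing greedy augmentation through a varying scale factor comes from [14], and Lemma 4.1 is a form of the known augmentation bound. Our contributions are the envelope proof of that lemma, the client-by-client conclusion, and the tight example.

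Section 2 fixes the notation. Sections 3 and 4 treat the primal-dual algorithm and its improvement, and Section 5 concludes.

## 2 Priority Facility Location Problem with Penalties

An instance has finitely many sites and clients in a metric space, possibly sharing locations. Each site can be opened at the levels $1,\dots,L$, at a cost that is non-decreasing in the level. As in [10], a *facility* is a site-level pair. We denote it by a single letter $i$, with level $l_i$ and opening cost $f_i\ge0$. Client $j$ has a required level $l_j$ and a finite penalty $p_j\ge0$.

Let $c_{ij}$ be the distance between $i$ and $j$ if $l_i\ge l_j$, and let $c_{ij}=\infty$ otherwise. For facilities $i,i'$ and clients $j,k$,
$$c_{i'j}\le c_{i'k}+c_{ik}+c_{ij}\qquad\text{whenever } l_{i'}\ge l_i. \tag{1}$$
Indeed, if the right side is finite, then $l_{i'}\ge l_i\ge l_j$, and (1) is the triangle inequality.

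When a set $S$ of facilities is open, each client takes the cheaper of connection and rejection. We therefore put
$$d_j(S)=\min\Big\{p_j,\ \min_{i\in S}c_{ij}\Big\},\qquad D(S)=\sum_j d_j(S),\qquad f(S)=\sum_{i\in S}f_i .$$
The PFLPWP is to minimize $\operatorname{cost}(S)=f(S)+D(S)$. If $S$ contains several levels of one site, all but the highest can be dropped without raising the cost.

Write $x^+=\max\{x,0\}$. The following form of weak duality serves both stages of the algorithm.

**Lemma 2.1** *Suppose that numbers $a_j\le p_j$ satisfy $\sum_j(a_j-c_{ij})^+\le\lambda f_i$ for every facility $i$. Then every set $O$ of facilities satisfies*
$$\sum_j\big(a_j-d_j(O)\big)^+\le\lambda f(O).$$

*Proof* If the $j$th term is positive, then $d_j(O)<p_j$, so $d_j(O)=c_{ij}$ for some $i\in O$. Hence the $j$th term is always at most $\sum_{i\in O}(a_j-c_{ij})^+$. Sum over $j$. ∎

## 3 Primal-Dual Algorithm

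### 3.1 The Algorithm

We include the scaling parameter $\gamma>0$ from the start.

**Algorithm 1**

**Stage 1** (Budgets) Raise a budget $\alpha_j$ for every client $j$, starting from 0 at time 0, at unit rate. Call facility $i$ *tight* once
$$\sum_j(\alpha_j-c_{ij})^+=\gamma f_i .$$
Freeze $\alpha_j$ as soon as $\alpha_j=p_j$, or $\alpha_j\ge c_{ij}$ for some tight facility $i$. Continue until all budgets are frozen.

**Stage 2** (Selection) Let $N(i)=\{j:\alpha_j>c_{ij}\}$. Scan the tight facilities in order of non-increasing level. Keep $i$ if $N(i)$ is disjoint from $N(i')$ for every $i'$ already kept. Output the set $S$ of kept facilities.

Ties are broken arbitrarily. The sums in Stage 1 change slope only when a budget freezes or reaches some $c_{ij}$, so the algorithm runs in polynomial time.

### 3.2 Analysis of Algorithm 1

Let $\beta_j=\sum_{i\in S}(\alpha_j-c_{ij})^+$ be the contribution of client $j$ to the kept facilities.

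**Lemma 3.1** *The final budgets have the following properties.*

(a) *$\sum_j(\alpha_j-c_{ij})^+\le\gamma f_i$ for every $i$, and $\sum_j\beta_j=\gamma f(S)$.*

(b) *If $\beta_j>0$, then $\beta_j+d_j(S)\le\alpha_j$.*

(c) *$d_j(S)\le3\alpha_j$ for every $j$.*

*Proof* Once $i$ is tight, the freezing rule prevents every term $(\alpha_j-c_{ij})^+$ from growing. This gives (a). It also shows that all clients of $N(i)$ are frozen by the time $i$ becomes tight.

If $\beta_j>0$, then $j\in N(i)$ for exactly one $i\in S$. Thus $\beta_j=\alpha_j-c_{ij}\le\alpha_j-d_j(S)$, which is (b).

Part (c) is clear if $\alpha_j=p_j$. Otherwise $j$ was frozen by a facility $i$ that was tight at time $\alpha_j$ and has $c_{ij}\le\alpha_j$. If $i\in S$, we are done. If not, there are $i'\in S$ with $l_{i'}\ge l_i$ and a client $k\in N(i)\cap N(i')$. By the first paragraph, $\alpha_k\le\alpha_j$. Now (1) gives $c_{i'j}\le2\alpha_k+\alpha_j\le3\alpha_j$. ∎

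The ratio 3 of [10] follows at once, although we do not need it later.

**Theorem 3.2** *With $\gamma=1$, Algorithm 1 has approximation ratio at most 3 for the metric PFLPWP.*

*Proof* For every $O$, Lemmas 3.1 and 2.1 give
$$\operatorname{cost}(S)=\sum_j\big(\beta_j+d_j(S)\big)\le3\sum_j\alpha_j\le3\operatorname{cost}(O).\qquad ∎$$

## 4 The Improved Algorithm

### 4.1 Greedy Augmentation

Adding a facility $i$ to a set $X$ lowers the service cost by
$$g_i(X)=D(X)-D(X\cup\{i\})=\sum_j\big(d_j(X)-c_{ij}\big)^+ .$$

**Algorithm 2**

**Stage 1** (Initial solution) Run Algorithm 1 with parameter $\gamma$ to obtain $S$, and set $X:=S$.

**Stage 2** (Augmentation) While some facility has $g_i(X)>f_i$, add to $X$ such a facility with the least ratio $f_i/g_i(X)$. Output the final set $T$.

No facility is added twice, so the running time is polynomial. This is Algorithm 2 of [10] in our notation. The virtual facility used there is the term $p_j$ in $d_j$, and maximizing $(g_i-f_i)/f_i$ amounts to minimizing $f_i/g_i$.

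### 4.2 Analysis of Algorithm 2

**Lemma 4.1** *For every set $O$ of facilities,*
$$\operatorname{cost}(T)\le f(S)+sD(S)+(1-s)D(S\cup O)+f(O)\ln(1/s).$$

*Proof* Define
$$\Phi(t)=\min_X\{f(X)+tD(X)\},$$
where $X$ ranges over the sets visited in Stage 2, including $S$ and $T$. Then $\Phi(s)\le f(S)+sD(S)$. Each addition lowers the cost, so $\Phi(1)=\operatorname{cost}(T)$.

Let $X$ attain the minimum at some $t\in[s,1]$. Then $g_i(X)\le f_i/t$ for every $i$. Otherwise Stage 2 would continue from $X$ with a facility of ratio less than $t$, and the next set would have a smaller value of $f+tD$. Lemma 2.1, with $a_j=d_j(X)$ and $\lambda=1/t$, now gives
$$D(X)-D(X\cup O)\le f(O)/t .$$

The function $\Phi$ is continuous and piecewise linear. Since $X\supseteq S$, away from its breakpoints we have
$$\Phi'(t)=D(X)\le D(S\cup O)+f(O)/t .$$
Integrate from $s$ to 1. ∎

We can now prove the main result.

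**Theorem 4.2** *If $3s\le1/\gamma\le\rho$, then Algorithm 2 is a $\rho$-approximation algorithm for the metric PFLPWP. This holds for every $\gamma\in[0.5398,0.7819]$, and in particular for $\gamma=0.7192$.*

*Proof* Let $O$ be optimal, and put $e_j=(\alpha_j-d_j(O))^+$. Then $\alpha_j\le d_j(O)+e_j$, and $\sum_je_j\le\gamma f(O)$ by Lemmas 3.1(a) and 2.1. Since $f(S)=\sum_j\beta_j/\gamma$ and $\ln(1/s)=2s$, Lemma 4.1 reads
$$\operatorname{cost}(T)\le\sum_ju_j+2sf(O),\qquad u_j:=\beta_j/\gamma+s\,d_j(S)+(1-s)\,d_j(S\cup O).$$

If $\beta_j>0$, then Lemma 3.1(b) and $1\le1/\gamma\le\rho$ give
$$u_j\le\beta_j/\gamma+d_j(S)\le\alpha_j/\gamma\le\rho\,d_j(O)+e_j/\gamma .$$
If $\beta_j=0$, then Lemma 3.1(c) and $3s\le1/\gamma$ give
$$u_j\le3s\alpha_j+(1-s)\,d_j(O)\le\rho\,d_j(O)+e_j/\gamma .$$
Summing over the clients, we get
$$\operatorname{cost}(T)\le\rho D(O)+f(O)+2sf(O)=\rho\operatorname{cost}(O).\qquad ∎$$

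### 4.3 A Tight Example

This subsection is not part of the proof of Theorem 4.2. It shows that the constant cannot be lowered. The harmonic opening costs are borrowed from the standard bad example for greedy set cover.

**Proposition 4.3** *For each fixed $\gamma\in(0,1]$ and any tie-breaking, the worst-case ratio of Algorithm 2 is at least $\rho$, even when $L=2$.*

*Proof* Fix an integer $M\ge4$, and put $\varepsilon=2\gamma/M$ and $\delta=2-2\varepsilon$. Let $n$ be large and $F=\lceil2sn\rceil\le n$.

Take the shortest-path metric of a graph with vertices $o$, $h$ and $v_r,w_r,z_r$ for $1\le r\le n$. Each $v_r$ is joined to $o$, $w_r$ and $z_r$ by edges of length 1. Each $w_r$ is joined to $h$ by an edge of length $1-\varepsilon$. The clients and sites are as follows.

- There are $n$ level-1 clients at $o$, one level-2 client at each $v_r$, and $M$ level-2 clients at $h$. All penalties equal 3.
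- Site $o$ costs $F-1$ at level 1 and $F$ at level 2.
- At either level, site $w_r$ costs 2 and site $z_r$ costs $F/(r+1)$.

Opening only $o$ at level 2 costs at most $F+n+3M$ in total.

In Algorithm 1, the level-1 facility at $o$ becomes tight at time $\gamma(F-1)/n<1$ and freezes the clients there. At time 1, the clients at $h$ make all the level-2 facilities $w_r$ tight, and all remaining budgets freeze. No other facility becomes tight. The facilities $w_r$ share their contributors, so $S$ consists of $o$ at level 1 and a single $w_q$ at level 2. From now on, level-1 facilities give no saving.

During augmentation, let $R$ be the set of indices $r$ for which $v_r$ still pays $1+\delta$ rather than 1. Initially $R=\{1,\dots,n\}\setminus\{q\}$. A facility $w_r$ saves at most $\delta<2$ and is never added. The facility $z_r$ saves $\delta$ if $r\in R$, and nothing otherwise. The level-2 facility at $o$ saves $\delta|R|$.

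For $r=\max R$ we have $|R|<r+1$, so $z_r$ has a smaller ratio than $o$ and than every other $z_{r'}$. The algorithm therefore adds exactly the $z_r$ with $r\ne q$ and $r+1>F/\delta$, and ends with $|R|=F/\delta+O(1)$. Hence
$$f(T)=F+F\ln(\delta n/F)+O(1),\qquad D(T)=n+F+O(M).$$
Letting first $n\to\infty$ and then $M\to\infty$, we see that the worst-case ratio is at least
$$\frac{1+4s+2s\ln(1/s)}{1+2s}=\frac{(1+2s)^2}{1+2s}=\rho.\qquad ∎$$

## 5 Conclusion

The guarantee of Wang, Xu and Wu for the metric PFLPWP follows from the Jain–Vazirani argument, two uses of Lemma 2.1, and one integration. For $1/\rho\le\gamma\le1/(3s)$, the worst-case ratio of their algorithm is exactly $\rho=1.852605\ldots$, and no $\gamma\in(0,1]$ does better. A natural next question is whether a different algorithm can reach the UFLP threshold in the presence of priorities.

## References

[1] Shmoys D B, Tardos É, and Aardal K I, Approximation algorithms for facility location problems, *Proceedings of STOC*, 1997, 265–274.

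[2] Li S, A 1.488 approximation algorithm for the uncapacitated facility location problem, *Proceedings of ICALP*, Part II, 2011, 77–88.

[3] Hajiaghayi M, Mahdian M, and Mirrokni V, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[4] Guha S and Khuller S, Greedy strikes back: Improved facility location algorithms, *J. Algorithms*, 1999, **31**: 228–248.

[5] Charikar M, Khuller S, Mount D M, and Narasimhan G, Algorithms for facility location problems with outliers, *Proceedings of SODA*, 2001, 642–651.

[6] Xu G and Xu J, An improved approximation algorithm for uncapacitated facility location problem with penalties, *J. Comb. Optim.*, 2009, **17**: 424–436.

[7] Ravi R and Sinha A, Multicommodity facility location, *Proceedings of SODA*, 2004, 342–349.

[8] Mahdian M, Facility location and the analysis of algorithms through factor-revealing programs, Ph.D. thesis, Massachusetts Institute of Technology, 2004.

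[9] Li G, Wang Z, and Wu C, Approximation algorithms for the stochastic priority facility location problem, *Optimization*, 2013, **62**(7): 919–928.

[10] Wang F, Xu D, and Wu C, Approximation algorithms for the priority facility location problem with penalties, *J. Syst. Sci. Complex.*, 2015, DOI: 10.1007/s11424-014-2157-2.

[11] Jain K and Vazirani V V, Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation, *J. ACM*, 2001, **48**: 274–296.

[12] Charikar M and Guha S, Improved combinatorial algorithms for facility location problems, *SIAM J. Comput.*, 2005, **34**: 803–824.

[13] Luo H, Exact-quota facility location: A transfer framework and three approximation guarantees, arXiv:2611.18262, 2026.

[14] Mahdian M, Ye Y, and Zhang J, Approximation algorithms for metric facility location problems, *SIAM J. Comput.*, 2006, **36**: 411–432.

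[15] Jin T, Yang Y, Yang R, Shi J, Huang K, and Xiao X, Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization, *Proc. VLDB Endow.*, 2021, **14**(10): 1756–1768.
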